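# A Short Proof of the Toeplitz Sensitivity Bound for Private Continual Cardinality Estimation via Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sensitivity of Toeplitz factorization mechanisms on fully dynamic streams. The main theorem of Andersson, Jain and Sivakumar (2026) concerns a lower-triangular Toeplitz matrix $R$ with non-negative, non-increasing diagonals, and a vector $\vec\Delta$ with $\ell_1$ norm at most $k$ and interval sums at most $D$ in absolute value. It states that $\|R\vec\Delta\|_2\le\sqrt{kD}\,\|R\|_{1\to2}$. Both of their proofs rest on an analysis of the entries of $R^\top R$. We prove the theorem in one paragraph, by writing $R$ as a non-negative combination of sliding-window matrices and applying $\langle x,y\rangle\le\|x\|_1\|y\|_\infty$ once.

One more observation shows that, for streams of length $T$, only the first $\lceil DT/k\rceil$ diagonals of $R$ need to be counted. This proves their conjecture that the square-root factorization has error of order $\sqrt{kD\log(DT/k)\log T}$. We also replace their probabilistic lower bound by an explicit vector, which extends its range from $k/D=O(T^{1/3})$ to $k/D=o(T)$.

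## 1 Introduction

Differential privacy under continual observation [DNPR10, CSS11] protects individuals while a statistic of a changing dataset is published at every time step. In a fully dynamic stream, items are both inserted and deleted, so one item can influence the statistic many times. We revisit the inequality that controls this influence for Toeplitz factorization mechanisms.

**Factorization Mechanisms for Continual Counting.** Let $A$ be the $T\times T$ lower-triangular all-ones matrix. A factorization $A=LR$ yields a private mechanism for prefix sums: add noise to $R\vec x$, then multiply by $L$ [LMHMR15]. The noise is proportional to the largest value of $\|R\vec\Delta\|_2$, where $\vec\Delta$ ranges over differences of neighboring inputs. In ordinary counting $\vec\Delta$ has one non-zero entry, and this value is the largest column norm $\|R\|_{1\to2}$.

**Sensitivity in Fully Dynamic Streams.** Andersson, Jain and Sivakumar [AJS26] reduce counting distinct elements, degrees and triangles to continual counting with a larger set of differences. This set, $\mathcal S_{D,k}$, contains the integer vectors with $\ell_1$ norm at most $k$ and all interval sums in $[-D,D]$.

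The triangle inequality gives sensitivity at most $k\|R\|_{1\to2}$. Their main theorem improves the factor $k$ to $\sqrt{kD}$ for monotone Toeplitz matrices. They prove it twice, once by a matching argument and once by Abel summation. Each proof begins with a monotonicity lemma for $R^\top R$ and then tracks cancellation in the quadratic form. This suggests a question.

> *Can the bound be read off directly from the two constraints that define $\mathcal S_{D,k}$?*

We show that it can, and that the direct argument gives a stronger bound.

## 2 Our Results

**A Short Proof of the Main Theorem.** We prove [AJS26, Theorem 3.1] with the same constant and for all $T$, $k$ and $D$. The proof is the first paragraph of argument in Section 6.1, and it uses no lemma or cited result.

**The Conjectured Upper Bound.** The upper and lower bounds of [AJS26] for the square-root factorization $L=R=\sqrt A$ differ by a factor of about $\sqrt{\log T/\log(DT/k)}$. The authors conjecture, after their Theorem 3.2, that the lower bound has the right dependence on $T$. We prove this conjecture.

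**An Explicit Lower Bound.** A single evenly spaced vector gives their lower bound, over a wider range of parameters.

**Table 1.** Leading terms of both error measures for the $1/2$-zCDP square-root factorization. Here $q=\lfloor k/D\rfloor$ and $c=1/(\pi\log e)\approx0.221$. See Corollary 6.2.

| Bound | Paper | Error | Range |
|---|---|---|---|
| Upper | [AJS26] | $c\sqrt{kD}\,\log T$ | all $k,D$ |
| Upper | **This work** | $c\sqrt{kD\log(DT/k)\log T}$ | $1\le k/D=o(T)$ |
| Lower | [AJS26] | $c\sqrt{qD^2\log(T/q)\log T}$ | $1\le k/D=O(T^{1/3})$ |
| Lower | **This work** | $c\sqrt{qD^2\log(T/q)\log T}$ | $1\le k/D=o(T)$ |

We do not revisit the reductions from cardinality estimation or the tree mechanisms of [AJS26].

## 3 Technical Overview

### 3.1 Overview of the Statement

Call $R\in\mathbb R^{T\times T}$ *monotone Toeplitz* if $R[i,j]=r_{i-j}$ for $i\ge j$ and $R[i,j]=0$ otherwise, where $r_0\ge r_1\ge\dots\ge r_{T-1}\ge0$.

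**Theorem 3.1** ([AJS26, Theorem 3.1])**.** *Let $T,k,D$ be positive integers and let $R\in\mathbb R^{T\times T}$ be monotone Toeplitz. Every $\vec\Delta\in\mathcal S_{D,k}$ satisfies*
$$\|R\vec\Delta\|_2\le\sqrt{kD}\cdot\|R\|_{1\to2}.$$

Like the second proof in [AJS26], ours also applies to real vectors satisfying the two constraints.

### 3.2 Techniques Used in Proofs

**Upper Bound.** Let $W_m$ be the matrix that sums the last $m$ entries of a stream at each step. The two constraints say that $\|W_m\vec\Delta\|_\infty\le D$ and $\|W_m\vec\Delta\|_1\le mk$. A monotone Toeplitz matrix is a non-negative combination of the $W_m$.

Applying the triangle inequality to this combination would lose a factor of order $\sqrt{\log T}$ for $R=\sqrt A$. We therefore treat the windows in pairs, using the $\ell_1$ bound for the shorter one and the $\ell_\infty$ bound for the longer one. The result is $kD\min(m,n)$, and $\min(m,n)$ is exactly the inner product of the first columns of $W_m$ and $W_n$.

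**Lower Bound.** We place entries $D,-D,D,\dots$ at equal distances. Each coordinate of $\sqrt A\,\vec\Delta$ is then an alternating sum of decreasing terms, which we bound using its first two terms.

## 4 Related Work

**Comparison to the Earlier Proofs.** The only earlier proofs of Theorem 3.1 that we know are the two in [AJS26, Section 8.2]. Both need monotonicity properties of the entries of $R^\top R$, established in their Section 8.1.

- The first handles $D=1$ by matching off-diagonal terms of opposite sign. It reaches general $D$ by decomposing $\vec\Delta$ into $D$ alternating vectors and applying Cauchy–Schwarz.
- The second sums by parts along each row of $R^\top R$ and splits the row at the diagonal. It estimates the two halves from above and below by the extreme prefix sums of $\vec\Delta$, and pairs the result with $\|\vec\Delta\|_1$.

Our proof needs no monotonicity lemma, decomposition of $\vec\Delta$, prefix sums or analysis of signs. It shares with the second proof the use of an $\ell_1$–$\ell_\infty$ pairing.

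**Sliding Windows and Trees.** Writing a decreasing sequence as a non-negative combination of indicators is the classical layer-cake representation [LL01], itself a form of summation by parts. Cohen and Strauss [CS03] used it to reduce time-decayed sums to sliding-window sums. Bounding each interval sum and counting the intervals that an update touches is how Jain et al. [JKRSS23] analyze the binary tree. Our cap on the contribution of long windows parallels the cap on the top levels of a tree in [AJS26, Section 9.2]. What we add is the pairwise comparison (1) below.

**The Square-Root Factorization.** Its use in continual counting is due to [FHU23, HUU23]. Kalinin and Lampert [KL24] compute the sensitivity of monotone Toeplitz matrices under separated participation, where the worst vector is evenly spaced and has constant sign. For $\mathcal S_{1,k}$, the experiments in [AJS26, Section 3.3] show roughly evenly spaced maximizers. That observation suggested our test vector.

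## 5 Preliminaries

We write $[n]=\{0,\dots,n-1\}$, index from zero, and denote the standard basis vectors by $e_j$. The logarithm $\log$ has base 2. The largest $\ell_2$ norms of a column and of a row are $\|\cdot\|_{1\to2}$ and $\|\cdot\|_{2\to\infty}$. For positive integers $D$ and $k$, let
$$\mathcal S_{D,k}=\Big\{\vec\Delta\in\mathbb Z^T:\ \|\vec\Delta\|_1\le k,\ \ \Big|\sum_{t=i}^j\vec\Delta[t]\Big|\le D\ \text{ for all } 0\le i\le j<T\Big\},$$
and let $\mathsf{sens}_2(R,\mathcal S)=\max_{\vec\Delta\in\mathcal S}\|R\vec\Delta\|_2$.

### 5.1 Factorization Mechanism

Suppose neighboring inputs differ by an element of $\mathcal S$. The mechanism outputs $L(R\vec x+\vec z)$, where $\vec z$ has independent centered Gaussian entries of variance $\mathsf{sens}_2(R,\mathcal S)^2/(2\rho)$. It satisfies $\rho$-zero-concentrated differential privacy (zCDP) [BS16]. Its root maximum and root mean squared errors are
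$$\mathsf{MaxSE}(L,R,\mathcal S)=\frac{\|L\|_{2\to\infty}\,\mathsf{sens}_2(R,\mathcal S)}{\sqrt{2\rho}},\qquad \mathsf{MeanSE}(L,R,\mathcal S)=\frac{\|L\|_F\,\mathsf{sens}_2(R,\mathcal S)}{\sqrt{2\rho T}}.$$

### 5.2 The Square-Root Matrix

This subsection is not needed for Theorem 3.1. The matrix $\sqrt A$ is monotone Toeplitz, with $r_t=4^{-t}\binom{2t}{t}$ for $t\ge0$. Put $\Lambda_n=\sum_{t\in[n]}r_t^2$. The following facts are standard.

**Lemma 5.1.** *For the square-root coefficients:*

1. *$\frac1{\pi(t+1)}\le r_t^2\le\frac1{\pi t}$ for $t\ge1$.*
2. *$\sum_{s\in[\ell]}r_s=2\ell r_\ell$ for $\ell\ge1$.*
3. *$\ln x+\pi-1\le\pi\Lambda_{\lfloor x\rfloor}\le\pi\Lambda_{\lceil x\rceil}\le\ln x+\pi+1$ for real $x\ge1$.*

*Proof.* We have $r_{t+1}=\frac{2t+1}{2t+2}r_t$. Hence $tr_t^2$ increases and $(t+1)r_t^2$ decreases. Both tend to $1/\pi$ by Wallis's product, which gives Item 1. The recurrence also reads $r_s=2(s+1)r_{s+1}-2sr_s$, and this telescopes to Item 2. Item 3 follows from $r_0=1$, Item 1, and $\ln x\le\sum_{1\le j\le x}1/j\le1+\ln x$. $\square$

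## 6 Toeplitz Factorizations

The sensitivity bounds in this section have two consequences for the error, which we prove in Section 6.3. The first carries any error bound for ordinary counting over to $\mathcal S_{D,k}$, as in [AJS26, Corollary 8.1].

**Corollary 6.1.** *If $R$ is monotone Toeplitz, then*
$$\mathsf{MaxSE}(L,R,\mathcal S_{D,k})\le\sqrt{kD}\cdot\mathsf{MaxSE}(L,R,\mathcal S_{1,1}),$$
*and the same holds for $\mathsf{MeanSE}$. For $L=R=\sqrt A$, both errors are at most $\Lambda_T\sqrt{kD/(2\rho)}$, where $\Lambda_T=\frac{\ln T}{\pi}+O(1)$.*

**Corollary 6.2.** *Let $D\le k\le DT$ and $q=\lfloor k/D\rfloor$. The errors of $L=R=\sqrt A$ on $\mathcal S_{D,k}$ satisfy*
$$\frac{qD^2\big(\ln(T/q)-1\big)\ln T}{2\pi^2\rho}\le\mathsf{MeanSE}^2\le\mathsf{MaxSE}^2\le\frac{kD\big(\ln(DT/k)+5\big)(\ln T+5)}{2\pi^2\rho}.$$

### 6.1 Upper Bounding the Sensitivity

***Proof of Theorem 3.1.*** For $1\le m\le T$, let $W_m$ be the $T\times T$ matrix with $W_m[i,j]=1$ if $0\le i-j<m$, and $W_m[i,j]=0$ otherwise. Put $a_m=r_{m-1}-r_m$ for $m<T$, and $a_T=r_{T-1}$. Then all $a_m\ge0$, and $R=\sum_m a_mW_m$ by telescoping. Each column of $W_m$ has at most $m$ ones, and each entry of $W_n\vec\Delta$ is an interval sum of $\vec\Delta$. So for $m\le n$,
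$$\langle W_m\vec\Delta,\,W_n\vec\Delta\rangle\ \le\ \|W_m\vec\Delta\|_1\,\|W_n\vec\Delta\|_\infty\ \le\ mk\cdot D\ =\ kD\,\langle W_me_0,\,W_ne_0\rangle,\tag{1}$$
where the equality holds because $W_me_0$ is the indicator vector of $[m]$. The two ends of (1) are symmetric in $m$ and $n$, so the inequality between them holds for all pairs. Multiplying by $a_ma_n$ and summing over $m$ and $n$ gives
$$\|R\vec\Delta\|_2^2\le kD\,\|Re_0\|_2^2\le kD\,\|R\|_{1\to2}^2.\qquad\square$$

The argument leaves room for an improvement, because $W_m\vec\Delta$ has only $T$ entries.

**Theorem 6.3.** *Let $R$ be monotone Toeplitz and let $N=\min(T,\lceil DT/k\rceil)$. Then*
$$\mathsf{sens}_2(R,\mathcal S_{D,k})^2\le kD\sum_{t\in[N]}r_t^2.$$

*Proof.* Let $\vec\Delta\in\mathcal S_{D,k}$, and keep the notation above. We also have $\|W_m\vec\Delta\|_1\le T\|W_m\vec\Delta\|_\infty\le DT$, so $\|W_m\vec\Delta\|_1\le k\min(m,N)$. Let $u_m$ consist of the first $N$ entries of $W_me_0$. Then (1) becomes
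$$\langle W_m\vec\Delta,\,W_n\vec\Delta\rangle\le kD\min(m,n,N)=kD\,\langle u_m,u_n\rangle.$$
Multiply by $a_ma_n$ and sum, using $\sum_ma_mu_m=(r_0,\dots,r_{N-1})$. $\square$

**Remark 6.4 (Beyond Toeplitz matrices).** Theorem 3.1 holds for every non-negative matrix $R$ with unimodal rows, that is, rows whose superlevel sets are intervals. Let $V_s$ be the 0/1 matrix marking the entries of $R$ that exceed $s$, so that $R=\int_0^\infty V_s\,ds$. For $s\ge s'$ we have $V_s\le V_{s'}$ entrywise, and hence
$$\langle V_s\vec\Delta,V_{s'}\vec\Delta\rangle\le D\sum_j|\vec\Delta[j]|\,\|V_se_j\|_1=D\sum_j|\vec\Delta[j]|\,\langle V_se_j,V_{s'}e_j\rangle.$$
The two ends are again symmetric. Integrating over $s$ and $s'$ gives $\|R\vec\Delta\|_2^2\le D\sum_j|\vec\Delta[j]|\,\|Re_j\|_2^2\le kD\|R\|_{1\to2}^2$.

### 6.2 A Lower Bound on the Square-Root Sensitivity

**Theorem 6.5.** *Let $D\le k\le DT$ and $q=\lfloor k/D\rfloor$. Then*
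$$\mathsf{sens}_2(\sqrt A,\mathcal S_{D,k})^2\ge\frac{qD^2}{\pi}\big(\ln(T/q)-1\big).$$

*Proof.* Let $\ell=\lfloor T/q\rfloor\ge1$ and $\vec\Delta=D\sum_{i\in[q]}(-1)^ie_{i\ell}$. This vector has interval sums in $\{0,\pm D\}$ and $\ell_1$ norm $qD\le k$, so it lies in $\mathcal S_{D,k}$. For $i\in[q]$ and $s\in[\ell]$,
$$(-1)^i\,(\sqrt A\,\vec\Delta)[i\ell+s]=D\sum_{j=0}^i(-1)^jr_{s+j\ell}\ \ge\ D(r_s-r_\ell)\ \ge\ 0.$$
Indeed, the sum equals $r_s$ when $i=0$. When $i\ge1$ it is an alternating sum of decreasing positive terms, so it is at least $r_s-r_{s+\ell}\ge r_s-r_\ell$.

We now square, sum over these $q\ell\le T$ coordinates, and apply Lemma 5.1:
$$\|\sqrt A\,\vec\Delta\|_2^2\ge qD^2\sum_{s\in[\ell]}(r_s-r_\ell)^2=qD^2\big(\Lambda_\ell-3\ell r_\ell^2\big)\ge\frac{qD^2}{\pi}\big(\ln(T/q)+\pi-4\big).$$
The equality uses Item 2, and the last step uses Items 1 and 3. Since $\pi-4>-1$, the theorem follows. $\square$

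**Remark 6.6 (Rounding).** The factor $qD^2$ also appears in the formal lower bound [AJS26, Corollary 8.2]. Their informal Theorem 3.2 writes $kD$ in its place, which is not valid in general when $k/D$ is bounded.

For example, take $D=2$ and $k=3$. A vector in $\mathcal S_{2,3}$ of $\ell_1$ norm 3 has the form $\pm(e_a+e_b-e_c)$, possibly with $a=b$. Since $\sqrt A$ is non-negative, its image has squared norm at most $\|\sqrt A(e_a+e_b)\|_2^2+\|\sqrt Ae_c\|_2^2\le5\Lambda_T$. Vectors of smaller $\ell_1$ norm give at most $4\Lambda_T$. The squared sensitivity is thus at most $5\Lambda_T$, whereas $kD=6$.

### 6.3 Error Bounds

*Proof of Corollary 6.1.* Both errors are proportional to the sensitivity, and $\mathsf{sens}_2(R,\mathcal S_{1,1})=\|R\|_{1\to2}$. So Theorem 3.1 gives the first claim. For the second, use $\|\sqrt A\|_F^2/T\le\|\sqrt A\|_{2\to\infty}^2=\|\sqrt A\|_{1\to2}^2=\Lambda_T$ and Lemma 5.1. $\square$

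*Proof of Corollary 6.2.* The rows of $\sqrt A$ have squared norms $\Lambda_1,\dots,\Lambda_T$. By Lemma 5.1 and $\ln(T!)\ge T\ln T-T$,
$$\frac{\ln T}{\pi}\le\frac{\|\sqrt A\|_F^2}{T}\le\|\sqrt A\|_{2\to\infty}^2\le\frac{\ln T+5}{\pi}.$$
Theorem 6.3, together with Lemma 5.1 at $x=DT/k$, gives
$$\mathsf{sens}_2(\sqrt A,\mathcal S_{D,k})^2\le\frac{kD}{\pi}\big(\ln(DT/k)+5\big).$$
Substitute these bounds and Theorem 6.5 into the formulas of Section 5.1. $\square$

## 7 Analytical Comparison of Bounds

Fix $\rho=1/2$ and suppose $1\le k/D=o(T)$. Since $k/2\le qD\le k$, the two sides of Corollary 6.2 determine both errors up to a factor $\sqrt2+o(1)$. If also $D$ divides $k$, or $k/D\to\infty$, then the leading constants agree and both errors equal
$$\Big(\frac1{\pi\log e}\pm o(1)\Big)\sqrt{kD\log(DT/k)\log T}.$$
This covers $D=1$, the case that arises for distinct elements and degrees.

The tree bounds in [AJS26, Theorem 3.3] have the same form, with constants $0.609$ for $\mathsf{MaxSE}$ and $0.466$ for $\mathsf{MeanSE}$. The constant above is about $0.221$. In [AJS26, Section 11], the tree bound overtakes the square-root bound once $k$ is a large enough power of $T$. With Theorem 6.3 this crossover disappears throughout the range $k/D=o(T)$. Trees still have the advantage of logarithmic space.

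## 8 Conclusion

The Toeplitz sensitivity bound follows from one inequality for a pair of sliding windows. The same inequality gives the conjectured error of the square-root factorization. We leave two questions open.

**Bounded Non-Integer Ratios.** When $k/D$ is bounded and not an integer, our leading constants differ by the factor $\sqrt{k/(qD)}$. Remark 6.6 shows that the upper bound is not always tight in this case.

**Other Factorizations.** Our lower bound concerns only $\sqrt A$. We do not know whether another factorization has a smaller leading constant on $\mathcal S_{D,k}$ when $k/D$ is polynomial in $T$.
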